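# A Conditional Dichotomy for Nonlinear Topological Masking of Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological masks use a graph to bias transformer attention. Masks given by a power series in the adjacency matrix are compatible with linear attention. Strong graph transformers also pass walk statistics through a nonlinearity, pair by pair, at quadratic cost. We ask which nonlinearities are affordable.

To each continuous, nonnegative, semialgebraic *link function* $g$ we attach an exponent $\gamma(g)\in[2,\infty]$, defined by two inequalities. If $\gamma$ is finite, attention masked by $g$ of fixed-order polynomial graph filters can be computed to error $\varepsilon$ in time $\widetilde{\mathcal O}(E\varepsilon^{-\gamma})$ on every graph of size $E$.

For nonconstant $g$ we prove a converse, assuming two hypotheses about cycle detection and allowing worst-case edge weights and signed filter coefficients. The exponent $\gamma$ cannot be lowered, and if $\gamma=\infty$ there is no almost-linear algorithm. In particular, under these assumptions $|u|^p$ is affordable exactly when $p\le2$. The lower bounds apply to arbitrary algorithms that see the whole graph.

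## 1 Introduction

Linear attention avoids forming the $N\times N$ attention matrix (Katharopoulos et al., 2020). This makes it difficult to reweight individual pairs of tokens according to an underlying graph. Choromanski et al. (2022) showed that any mask with fast matrix-vector products can be accommodated. Reid et al. (2024) proposed learnable power series $\sum_t\alpha_t\mathbf W^t$ in a weighted adjacency matrix, estimated with graph random features. Their broader aim was masking that is both flexible and efficient.

**Nonlinear masks.** Quadratic-time graph transformers use richer masks. Graphormer applies a learned function to the first $t$ with $(\mathbf W^t)_{ij}\ne0$ (Ying et al., 2021). GRIT applies a neural network to the vector of walk probabilities from $i$ to $j$ (Ma et al., 2023). Entrywise nonlinearities destroy the algebra that makes power series fast, and such biases have been regarded as incompatible with linear attention (Kim et al., 2022). We therefore ask: *which entrywise functions of learnable graph filters can mask linear attention in near-linear time, and what does accuracy cost?*

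**Sketches and their limits.** One approach multiplies the filter by a few random vectors, so that each token receives a sketch of its row. The limits of sketches are well studied in streaming (Alon et al., 1999; Braverman et al., 2016). Those limits concern information and do not bound running time, since a masking algorithm holds the entire graph. Our main task is to show that this extra access does not help.

**Our contributions.** We classify the continuous semialgebraic links, subject to the hypotheses of Sec. 2.

1. For links with $\gamma<\infty$, we give an unconditional $\widetilde{\mathcal O}(E\varepsilon^{-\gamma})$ algorithm. It controls the error of the attention output and needs no bound on degrees.
2. For nonconstant links, we show conditionally that $\gamma$ is the optimal exponent, and that $\gamma=\infty$ forces time $E^{1+\Omega(1)}$. The hard instances are weighted graphs with signed filters of sufficiently large constant order.
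3. The method turns sketching obstructions into time lower bounds. A faster masking algorithm would read one bit of every entry of a matrix of walk counts. Subtracting those bits and repeating recovers the matrix exactly, and so detects cycles.

## 2 Preliminaries

**Filters, links and masks.** Let $\mathcal G$ be an undirected graph on $N$ nodes, with symmetric nonnegative weight matrix $\mathbf W$. Its size $E$ is the number of nodes plus edges. Given learnable coefficients $\alpha_0,\dots,\alpha_k\in\mathbb R^K$ and a function $g:\mathbb R^K\to[0,\infty)$, put
$$
\mathbf U_{ij}:=\sum_{t=0}^k\alpha_t(\mathbf W^t)_{ij}\in\mathbb R^K,\qquad \mathbf M_{ij}:=g(\mathbf U_{ij}).\tag{1}
$$
A *link* is such a function $g$ that is continuous and semialgebraic. Here semialgebraic means that its graph is a Boolean combination of polynomial inequalities with rational coefficients. Nonnegative ReLU networks with rational weights are links. So are products, maxima and positive rational powers of links.

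**Masked linear attention.** The input comprises $\mathcal G$, the $\alpha_t$, features $\phi(\mathbf q_i),\phi(\mathbf k_j)\in[0,\infty)^m$ and values $\mathbf v_j\in[-1,1]^d$, with $m,d\le E$. The task is to output
$$
\mathrm{Att}_i=\frac{\sum_j\mathbf M_{ij}\,\phi(\mathbf q_i)^\top\phi(\mathbf k_j)\,\mathbf v_j}{\sum_j\mathbf M_{ij}\,\phi(\mathbf q_i)^\top\phi(\mathbf k_j)}\tag{2}
$$
for every $i$ with nonzero denominator. With probability at least $2/3$, all coordinates must have error at most $\varepsilon\in(0,1)$.

Algorithms run on a randomised word RAM. Input numbers are in fixed point with at most $c\log E$ bits. The link, the order $k$ and the precision $c$ are constants, and $\widetilde{\mathcal O}$ hides powers of $\log(E/\varepsilon)$.

**Hardness hypotheses.** We use the following.

- **Hypothesis C.** For every $\delta>0$ there is an $\ell$ such that no algorithm detects an $\ell$-cycle in a directed graph with $s$ edges in time $\mathcal O(s^{2-\delta})$.
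- **Hypothesis T.** For some $\delta>0$, no algorithm detects a triangle in a 4-cycle-free graph with $s$ edges in time $\mathcal O(s^{1+\delta})$.

The first is the $k$-Cycle Hypothesis (Ancona et al., 2019; Lincoln and Vyas, 2020). Abboud et al. (2022) support the second by a reduction from triangle detection in $n$-node graphs of degree $\sqrt n$.

**Remainder of manuscript.** Sec. 3 gives the classification and the ideas behind it. Sec. 4 works through examples. App. A contains the full proofs and App. B discusses earlier work.

## 3 Towards a classification of topological masks

### 3.1 The exponent of a link

Call $u_0$ a *centre* of $g$ if $g(u_0)\le2\inf g$. If a centre exists, fix one with algebraic coordinates and write $h(v):=g(u_0+v)$. Consider the following conditions, for a constant $A$ and all $u,v\in\mathbb R^K$ and $t\in\mathbb R$:
$$
h(tv)\le A(1+t^2)\,h(v),\tag{R1}
$$
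$$
\big|h(u+v)^{1/\gamma}-h(u)^{1/\gamma}\big|\le A\,h(v)^{1/\gamma}.\tag{R2}
$$
The first limits growth to quadratic. The second is a relaxed triangle inequality.

Let $\gamma(g)$ be the least $\gamma\ge2$ for which both hold with some $A$. Set $\gamma(g)=\infty$ if there is no such $\gamma$, or no centre. Lemma A.3 shows that a least value exists whenever any value works.

**Theorem 3.1 (Classification).** *Let $g$ be a nonconstant link and let $\gamma=\gamma(g)$.*

1. *If $\gamma<\infty$, then for all $k,c$, masked attention can be computed in time $\widetilde{\mathcal O}(md\,E\,\varepsilon^{-\gamma})$.*
2. *If $\gamma<\infty$ and Hypothesis C holds, then for every $\delta>0$ there are $k,c$ for which no algorithm runs in time $E^{1+o(1)}\varepsilon^{-\gamma+\delta}$.*
3. *If $\gamma=\infty$ and Hypotheses C and T hold, then there are constants $\varepsilon,\delta>0$ and $k,c$ for which no algorithm runs in time $\mathcal O(E^{1+\delta})$.*

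*The lower bounds hold with $m=d=1$. They use weighted graphs and coefficients of both signs.*

### 3.2 Implicit masking with random sketches

The upper bound needs neither continuity nor semialgebraicity.

**Theorem 3.2 (Fast nonlinear masks).** *Let $g:\mathbb R^K\to[0,\infty)$, and suppose $h=g(u_0+\cdot)$ satisfies (R1) and (R2) for some $u_0$ and $\gamma\ge2$. Let $x\ge0$ have $\mathcal O(\log E)$-bit entries. With high probability, all entries of $\mathbf Mx$ can be estimated within a factor $1\pm\varepsilon$. This takes $\widetilde{\mathcal O}(\varepsilon^{-\gamma})$ products of $\mathbf U$ with $\{0,\pm1\}$ vectors, and $\widetilde{\mathcal O}(N\varepsilon^{-\gamma})$ further operations and evaluations of $g$. The constants depend on $g$ only through $A,\gamma,K$.*

*Proof sketch.* See App. A.1. The two conditions imply $\mathbb E\,h(\sum_j\sigma_jv_j)\lesssim\sum_jh(v_j)$ for random signs $\sigma_j$. Hash collisions therefore add little noise, when noise is measured by $h$ itself. Each token can find and estimate the large entries of its row, and repeated subsampling accounts for the rest. ∎

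### 3.3 Lower bounds: from one bit per entry to exact walk counts

A *circuit* of depth $\ell$ and size $s$ is a product of $\ell$ real matrices whose dimensions and numbers of nonzero entries total at most $s$. Our circuits have constant depth. Their entries have magnitude $s^{\mathcal O(1)}$ and are computable to any accuracy $s^{-\mathcal O(1)}$ in polylogarithmic time. Sums and products of circuits are circuits, using block matrices, and sizes add up to a constant factor.

Fix $D\ge2$, and let $n$ be the largest power of two not exceeding $s^{1/D}$. A *reader* receives a circuit of size $\mathcal O(s)$ for a matrix $\mathbf Z\in[-1,1]^{n\times n}$. With high probability, it returns every entry of $\mathbf Z$ to within $1/2$. Computing the columns one at a time gives a reader with cost $\widetilde{\mathcal O}(sn)$.

**Lemma 3.3 (Refinement).** *Suppose that, for some fixed $D$ and $\delta>0$, circuits of every constant depth have a reader with cost $\widetilde{\mathcal O}(sn^{1-\delta})$. Then Hypothesis C is false.*

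*Proof.* Take a directed graph with $s$ edges and no isolated nodes. Colour its nodes randomly by $\mathbb Z_\ell$ and keep the edges that increase the colour by one (Alon et al., 1995). A given $\ell$-cycle survives with constant probability, and every remaining closed walk of length $\ell$ is a cycle. It thus suffices to compute the diagonal of $\mathbf X^\ell$, where $\mathbf X$ is the remaining adjacency matrix.

Cover the diagonal by $\mathcal O(s/n)$ principal $n\times n$ blocks. Divide one block by $2^b\ge s^\ell$, where $b=\mathcal O(\log s)$, and call the result $\mathbf Z_0$. Given the reader's output $\widehat{\mathbf Z}_r$ on $\mathbf Z_r$, set
$$
\mathbf Z_{r+1}:=2(\mathbf Z_r-\widehat{\mathbf Z}_r).
$$
Every $\mathbf Z_r$ has entries in $[-1,1]$. It equals $2^r\mathbf Z_0$ minus a known $n\times n$ matrix. Since $n^2\le s$, it has a circuit of size $\mathcal O(s)$ whose depth does not depend on $r$.

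After $b+2$ rounds we know the integer block to within $1/4$, hence exactly. The total time is $\widetilde{\mathcal O}((s/n)\,sn^{1-\delta})=\widetilde{\mathcal O}(s^{2-\delta/D})$. This exponent does not depend on $\ell$. ∎

*Proof sketch for Theorem 3.1(2) and (3).* See Apps A.2–A.5. Any circuit can be embedded in a graph filter, so a masking algorithm estimates the row sums of $g$ applied to a circuit. Because $s$ is much larger than $n$, we can attach $\mathrm{poly}(n)$ probing rows at no extra cost. We build three readers. They exploit superquadratic growth, sharpness of (R2), and nonlinearity alone. All remaining links with $\gamma=\infty$ are shown to detect triangles directly. ∎

**Corollary 3.4 (Powers).** *Let $g(u)=|u|^p$ with $p>0$ rational, and assume Hypothesis C. If $p\le2$, the optimal accuracy exponent is $2$. If $p>2$, there is a constant $\varepsilon$ such that, for every $\delta>0$ and suitable $k,c$, no algorithm runs in time $\mathcal O(E^{3p/(2p+2)-\delta})$.*

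*Proof.* For $p\le2$ the function $|u|^{p/2}$ is subadditive, so $\gamma=2$. For $p>2$, apply Proposition A.6. ∎

**Further comments.** The reductions use only estimates of row sums. Taking $g(u)=u^2$ therefore gives a consequence outside attention. Under Hypothesis C, the row norms of products of constantly many sparse signed matrices cannot in general be estimated within $1\pm\varepsilon$ in time $s^{1+o(1)}\varepsilon^{-2+\delta}$. Random projection has the optimal exponent for this task.

### 3.4 Algorithm and intuitive picture

> **Algorithm 1.** Estimating $\mathbf Mx$ when the nonzero $x_j$ lie in $[1,2)$.
>
> 1. *Subsample.* Let $J_0$ be the support of $x$. Form $J_{\lambda+1}$ by keeping each $j\in J_\lambda$ with probability $1/2$, for $\mathcal O(\log E)$ levels. Put $\xi_{\lambda j}=-1$ if $j$ is kept and $+1$ otherwise.
> 2. *Sketch.* Hash each $J_\lambda$ into $B$ buckets. Multiply $\mathbf U$ by the signed indicator vectors described in Lemma A.2.
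> 3. *Decode.* At each node $i$, compute a sparse estimate $(\widehat h_{\lambda j})_{j\in J_\lambda}$ of $(\mathbf M_{ij})_{j\in J_\lambda}$.
> 4. *Return* $\sum_\lambda2^\lambda\sum_{j\in J_\lambda}\xi_{\lambda j}\,x_j\,\widehat h_{\lambda j}$ at node $i$.

Tokens communicate only through linear graph filters, and the nonlinearity is applied locally to a few sketch coordinates. By Theorem 3.1, under our hypotheses this design attains the optimal exponent for every affordable link.

## 4 Examples

We report no experiments. The table instead evaluates the criterion on several links. All parameters are rational.

| Link | $\gamma(g)$ | Reason |
|---|---|---|
| $\lvert u\rvert^p$ with $0<p\le2$; $\min(\lvert u\rvert,1)$ | $2$ | $\sqrt g$ is subadditive and nondecreasing in $\lvert u\rvert$ |
| $\lvert u_1\rvert+\lvert u_2\rvert+\lvert u_1\rvert^{1-1/q}\lvert u_2\rvert^{1/q}$ with $q\ge2$ | $q$ | homogeneous, comparable to a norm, Hölder exponent exactly $1/q$ |
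| $\lvert u\rvert^p$ with $p>2$; $\mathrm{ReLU}(u)$ | $\infty$ | (R1) fails |
| $\lvert u_1u_2\rvert$; $\min(\lvert u_1\rvert,\lvert u_2\rvert)$ | $\infty$ | (R2) fails at $u=(0,1)$, $v=(1,0)$ |
| $1/(1+u^2)$ | $\infty$ | no centre |

**Neural links.** A single ReLU is already conditionally hard, but there is a general repair. Let $F\ge0$ be any ReLU network and take $g(u)=F(u)+a\|u\|$ with $a>0$. Then $h(v)\asymp\|v\|$ if $F(0)=0$, and $h(v)\asymp1+\|v\|$ otherwise. Since $g$ is Lipschitz, $|h(u+v)-h(u)|\lesssim h(v)$. Both $g$ and $g^2$ therefore have $\gamma=2$.

**Distance masks.** Take $\mathbf U_{ij}=((\mathbf W^t)_{ij})_{t=0}^k$. Let $r(u)$ be the first nonzero coordinate of $u$, with $r(0)=\infty$. Then $g(u)=f(r(u))$ is a function of truncated hop distance.

Suppose $0\le f(r')\le\rho f(r)$ whenever $r'\ge r$, for a constant $\rho$. Condition (R1) is immediate. If $r(v)>r(u)$, then $g(u+v)=g(u)$. Otherwise both values are at most $\rho g(v)$. So Theorem 3.2 applies with $\gamma=2$. For monotone $f$ this is known from Cohen and Kaplan (2007). This $g$ is discontinuous, so our lower bounds do not cover it.

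## 5 Conclusion

Under two cycle-detection hypotheses, one exponent decides whether a continuous semialgebraic link permits near-linear topological masking, and what accuracy costs. Three cases are not settled here: filters with only nonnegative coefficients, links outside the semialgebraic class, and the optimal accuracy exponent for distance masks.

## A Proofs

Constants in $\lesssim$ and $\asymp$ depend only on $g$. High probability means failure probability below any chosen inverse polynomial.

### A.1 Proof of Theorem 3.2

Conditions (R1) and (R2) give $h(0)\le Ah(v)$ and
$$
h(u\pm v)\lesssim h(u)+h(v),\qquad h(tv)\lesssim h(v)\quad(|t|\le1).\tag{3}
$$
Applying the mean value theorem to $z\mapsto z^\gamma$ also gives
$$
|h(u+v)-h(u)|\lesssim h(u)^{1-1/\gamma}h(v)^{1/\gamma}+h(v).\tag{4}
$$

**Lemma A.1 (Random signs).** *For a nonempty finite family $v_j\in\mathbb R^K$ and independent uniform signs $\sigma_j$, we have $\mathbb E\,h(\sum_j\sigma_jv_j)\lesssim\sum_jh(v_j)$.*

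*Proof.* The claim is trivial if all $v_j$ vanish. Otherwise fix $\eta>0$ and put
$$
b_j=h(v_j)+\eta,\qquad S=\sum_jb_j,\qquad t_j=\sqrt{S/b_j},\qquad w_j=t_jv_j.
$$
Then $\sum_jt_j^{-2}=1$, and $h(w_j)\le2AS$ by (R1).

Among the $w_j$, choose a basis $z_1,\dots,z_r$ of their span with maximum volume. By Cramer's rule, $w_j=\sum_ac_{ja}z_a$ with $|c_{ja}|\le1$. Hence $\sum_j\sigma_jv_j=\sum_aY_az_a$, where $Y_a=\sum_j\sigma_jc_{ja}/t_j$ satisfies $\mathbb EY_a^2\le1$.

Since $r\le K$, (3) and (R1) bound the expectation by a constant times $\sum_a(1+\mathbb EY_a^2)h(z_a)\lesssim S$. Let $\eta\to0$. ∎

Fix a row $i$. Write $v_j=\mathbf U_{ij}-u_0$ and $h_j=h(v_j)=\mathbf M_{ij}$. One product with $\mathbf U$ supplies a given signed sum of the $v_j$ for all rows at once.

**Lemma A.2 (Decoding).** *Let $J\subseteq[N]$, $H=\sum_{j\in J}h_j$ and $B\ge1$. From $\widetilde{\mathcal O}(B)$ random signed sums, chosen independently of $i$, we can compute a sparse vector $\widehat h$ in $\widetilde{\mathcal O}(B)$ operations such that, with high probability,*
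$$
\sum_{j\in J}(\widehat h_j-h_j)^2=\mathcal O\big(B^{-2/\gamma}H^2\log^3E\big).
$$

*Proof.* If $|J|\le B$, read each entry. Otherwise $h(0)\le AH/B$. Repeat the following $R=\Theta(\log E)$ times.

Assign each $j\in J$ an independent uniform bucket in $[B]$ and a sign $\sigma_j$. Record $\sum\sigma_jv_j$ over each bucket. For each of the $L=\mathcal O(\log E)$ bits of the index, also record the sums over the two parts into which that bit splits the bucket. Each bucket nominates one index, choosing each bit according to the part whose sum has larger $h$.

If $j\in J$ is ever nominated, let $\widehat h_j$ be the median over all repetitions of $h(\sigma_jy)$, where $y$ is the sum of the bucket containing $j$. Otherwise set $\widehat h_j=0$.

Fix $j$ and one repetition. Remove $j$ from the $2L+1$ sums of its bucket, and call what remains noise. By Lemma A.1, each noise vector has expected $h$-value $\lesssim h(0)+H/B\lesssim H/B$. So with probability at least $0.9$, all have $h$-value at most $\theta H$, where $\theta=\mathcal O(L/B)$.

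On this event, (3) shows that $j$ is nominated if $h_j>C\theta H$, for a large constant $C$. Also, (4) gives
$$
|h(\sigma_jy)-h_j|\lesssim h_j^{1-1/\gamma}(\theta H)^{1/\gamma}+\theta H.
$$
With high probability, for every $j$ this event occurs in most repetitions.

The indices never nominated then contribute $\lesssim\theta H^2$ to the squared error. At most $RB$ indices are nominated. Since $2-2/\gamma\ge1$, they contribute $\lesssim(\theta^{2/\gamma}+RB\theta^2)H^2$. The claim follows because $\gamma\ge2$. ∎

**Summing the levels.** Split $x$ into $\mathcal O(\log E)$ dyadic classes and treat each separately. After scaling, its nonzero entries lie in $[1,2)$. Run Algorithm 1 with $\Lambda=\Theta(\log E)$ levels, so that $J_\Lambda$ is empty with high probability.

Put $S_\lambda=\sum_{j\in J_\lambda}x_jh_j$. Then $\sum_{j\in J_\lambda}\xi_{\lambda j}x_jh_j=S_\lambda-2S_{\lambda+1}$. By telescoping, the output differs from $S_0$ by
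$$
\sum_{\lambda<\Lambda}2^\lambda\sum_{j\in J_\lambda}\xi_{\lambda j}x_j(\widehat h_{\lambda j}-h_j).
$$
Given $J_\lambda$ and its sketch, the $\xi_{\lambda j}$ are independent uniform signs. Lemma A.2 and Hoeffding's inequality bound the $\lambda$th term by $\mathcal O(2^\lambda S_\lambda B^{-1/\gamma}\log^2E)$ with high probability.

Since $\mathbb E[2^\lambda S_\lambda]=S_0$, we have $\sum_\lambda2^\lambda S_\lambda\le10\Lambda S_0$ with probability at least $0.9$. Taking $B=\lceil(C\log^3E/\varepsilon)^\gamma\rceil$ makes the error at most $\varepsilon S_0$ with probability at least $0.8$. The median of $\mathcal O(\log E)$ runs succeeds in every row. ∎

### A.2 The structure of links

We use five standard facts about semialgebraic functions (van den Dries, 1998; Basu et al., 2006).

- **(S1)** Sets and functions defined from $g$ by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
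- **(S2)** For large $t$, a semialgebraic function of $t$ either vanishes or has a convergent Puiseux expansion in decreasing rational powers of $t$.
- **(S3)** There is an integer $P$ such that $g$, restricted to any line, is monotone between at most $P$ breakpoints.
- **(S4)** For some $C$ and all large $R$, if $\|u\|\le R$ and $\|u-u'\|\le R^{-C}$, then $|g(u)-g(u')|\le1/R$. This follows from continuity, (S1) and (S2).
- **(S5)** A fixed semialgebraic function can be evaluated at a $b$-bit rational point, to relative error $2^{-b}$, in time $\mathrm{poly}(b)$.

Whenever we select witnesses depending on a large parameter, we do so by (S1). They are then polynomially bounded and efficiently computable. Any positive semialgebraic quantity derived from them is at least inverse polynomial.

Call $g$ *stable* if for every $\eta>0$ there is a $T$ such that, for all $a,b,v$,
$$
|g(b+v)-g(b)|\le\eta\big(g(b)+g(b+v)\big)+T\big(g(a)+g(a+v)\big).\tag{5}
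$$
When $g$ has a centre, define, with $\sup\emptyset=0$,
$$
\omega(\theta):=\sup_{h(u)>0,\ h(v)\le\theta h(u)}\frac{|h(u+v)-h(u)|}{h(u)},\qquad
\Gamma(t):=\sup_{h(v)>0,\ |y|\le t}\frac{h(yv)}{h(v)}.
$$

**Lemma A.3.** *Let $g$ be a nonconstant link.*

*(a) If $g$ is stable, then it has a centre, (3) holds, and $\omega(\theta)\to0$ as $\theta\to0$.*

*(b) If (3) holds and $\omega(\theta)\to0$, there is a least $\gamma\ge2$ satisfying (R2). If $\gamma>2$, then $\omega(\theta)\asymp\theta^{1/\gamma}$ for small $\theta$.*

*(c) If (3) holds, then $\Gamma(t)\asymp t^p$ on $t\ge1$ for some $p\ge0$, and (R1) holds exactly when $p\le2$.*

By (3) and (4), part (b) applies whenever (R1) and (R2) hold for some exponent.

*Proof.* (a) Taking $\eta=1/2$ in (5) gives
$$
g(x-y+z)\lesssim g(x)+g(y)+g(z).\tag{6}
$$
A centre clearly exists if $\inf g>0$. Otherwise select a curve $z(t)$ with $g(z(t))\le1/t$. Its Puiseux expansion has finitely many positive exponents. If $q$ is the largest, replace $z(t)$ by $2z(t)-z(2^{1/q}t)$. This cancels the $t^q$ term and creates no new exponents. By (6), $g$ is still $\mathcal O(1/t)$ along the curve. After finitely many steps the curve converges, and its limit is a zero of $g$.

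Now (6) and $h(0)\le2h(v)$ give the first half of (3). In particular, $h(rv)\lesssim h(v)$ for integers $|r|\le P+1$. By (S3), $y\mapsto h(yv)$ is monotone on some $[r,r+1]$ with $0\le r\le P$, so it is $\lesssim h(v)$ there. Subtracting $rv$, and then changing sign, gives the second half of (3).

Finally, (5) with $a=u_0$ yields $\omega(\theta)\le C\eta+3T\theta$ for $\theta\le1$. Hence $\omega(\theta)\to0$.

(b) By (S2), either $\omega$ vanishes near zero or $\omega(\theta)\asymp\theta^\beta$ there, with $\beta>0$. Put $\gamma=2$ in the first case and $\gamma=\max(2,1/\beta)$ in the second. Then $\omega(\theta)\lesssim\theta^{1/\gamma}$ on $(0,1]$.

If $h(v)\ge h(u)$, (R2) follows from (3). Otherwise it follows from the bound on $\omega$ and the inequality $|z^{1/\gamma}-1|\le|z-1|$ for $z\ge0$. Conversely, (R2) with exponent $\gamma'$ forces $\omega(\theta)=\mathcal O(\theta^{1/\gamma'})$. So $\gamma$ is least.

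(c) By (3), $\Gamma$ is finite. It is nondecreasing and at least $1$ on $t\ge1$, so (S2) applies. If $h(v)=0$, then (3) makes $h$ vanish on the line through $v$, so such $v$ satisfy (R1) automatically. ∎

### A.3 From circuits to graphs

**Lemma A.4.** *Let $g$ be a nonconstant link. Let $\mathbf V$ be an $\mathbb R^K$-valued matrix whose coordinates have circuits of size $s$. Suppose a known $\Sigma\in[s^{-\mathcal O(1)},s^{\mathcal O(1)}]$ bounds every row sum $S_r=\sum_jg(\mathbf V_{rj})$, and let $s^{-\mathcal O(1)}\le\varepsilon\le1/10$. Then one masked-attention instance determines every $S_r$ to within $10\varepsilon\Sigma$. The instance has size $\mathcal O(s)$, constant order and precision, error $\varepsilon$, and $m=d=1$.*

*Proof.* Append a reference column with constant entry $u_*$, where $g(u_*)>0$. Write each factor as $\mathbf X^+-\mathbf X^-$ and track signs with the blocks $\left(\begin{smallmatrix}\mathbf X^+&\mathbf X^-\\\mathbf X^-&\mathbf X^+\end{smallmatrix}\right)$. Each coordinate of $\mathbf V$ becomes a difference of two products of nonnegative matrices.

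Call these products $\mathbf P_1,\dots,\mathbf P_{2K}$. Pad $\mathbf P_a$ with identities to depth $\ell+a$, where $\ell$ bounds their depths. Draw each product as an undirected layered graph. Let these $2K$ graphs share their row nodes and column nodes, and no others. Multiply the first-layer weights of graph $a$ by $\tau^{2K-a}$, for a small power of two $\tau$.

A walk of length $\ell+a$ from a row node to a column node must cross some graph $a'\le a$ from end to end. If $a'=a$, it moves forward at every step. If $a'<a$, its weight contains a factor at most $\tau^{2K-a+1}$. The unscaled weights of all these walks total $s^{\mathcal O(1)}$, so
$$
\big|\tau^{a-2K}(\mathbf W^{\ell+a})_{rj}-(\mathbf P_a)_{rj}\big|\le\tau s^{\mathcal O(1)}.
$$
Let $\alpha_{\ell+a}$ be $\pm\tau^{a-2K}$ times the appropriate coordinate vector, and let the other coefficients vanish. With $\mathcal O(\log s)$-bit numbers, $\mathbf U_{rj}$ then approximates $\mathbf V_{rj}$ to any chosen inverse polynomial accuracy. By (S4), the resulting error in the mask can be made negligible.

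Set all query features to $1$. Give ordinary columns key feature $1$ and value $0$. Give the reference column key feature $\Sigma/g(u_*)$ and value $1$. All other nodes have key feature $0$. Up to negligible error,
$$
\mathrm{Att}_r=\frac{\Sigma}{\Sigma+S_r}\in[1/2,1].
$$
Inverting this formula turns error $\varepsilon$ into error at most $10\varepsilon\Sigma$. ∎

We always amplify the success probability by repetition and medians.

### A.4 Four reductions

Throughout, $g$ is a nonconstant link.

**Proposition A.5 (Unstable links).** *If $g$ is not stable and Hypothesis T holds, then the conclusion of Theorem 3.1(3) holds.*

*Proof.* Let $\mathbf X$ be the adjacency matrix of a 4-cycle-free graph with $s$ edges and $n\le2s$ nodes. The matrix $\mathbf Z=\mathbf X^2-\mathrm{diag}(\deg)$ has entries in $\{0,1\}$. An edge $ij$ lies in a triangle exactly when $\mathbf Z_{ij}=1$.

Fix a rational $\eta\in(0,1)$ for which (5) fails for every $T$. Select witnesses $a,b,v$ for $T=10n$, and put $\Delta=|g(b+v)-g(b)|>0$. Create one row for each edge $ij$, whose entry in column $j'$ is
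$$
a+\mathbf Z_{ij'}v+\mathbb I(j'=j)(b-a).
$$
This matrix has circuits of size $\mathcal O(s)$. The row sum is within $\Delta/10$ of $g(b+\mathbf Z_{ij}v)$, and is at most $2\Delta/\eta$. Lemma A.4 with $\varepsilon=\eta/100$ estimates it to within $\Delta/5$, which determines $\mathbf Z_{ij}$. Triangle detection thus reduces to masked attention on instances of size $\mathcal O(s)$. ∎

In the remaining reductions, $\mathbf Z$, $s$ and $n$ refer to the input of a reader, and $n$ is large.

**Proposition A.6 (Superquadratic growth).** *Suppose $g$ has a centre, (3) holds, and $\Gamma(t)\asymp t^p$ with $p>2$. Under Hypothesis C, there is a constant $\varepsilon>0$ such that, for every $\delta>0$ and suitable $k,c$, no algorithm runs in time $\mathcal O(E^{3p/(2p+2)-\delta})$.*

*Proof.* For large $t$, the definition of $\Gamma$ and (3) let us select $v$ with $\Delta:=h(tv)\gtrsim t^ph(v)>0$. By (3), there are constants $c_1,C_1>0$ such that
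$$
h(ztv)\le C_1\Delta\quad(|z|\le2),\qquad h(ztv)\ge c_1\Delta\quad(1/2\le|z|\le2).
$$
If $|z|\le z_0$ and $z_0t\ge1$, then $h(ztv)\le\Gamma(z_0t)h(v)\lesssim z_0^p\Delta$. Fix a small power of two $z_0$ that makes this at most $c_1\Delta/4$. Then take $t=Cn^{1/p}$, with $C$ large enough that
$$
n\sup_{|y|\le1}h(yv)\le c_1\Delta/4.
$$

Draw a uniform sign matrix $\mathbf S\in\{\pm1\}^{B\times n}$ with $B=\Theta(t^2\log s)$. The matrix $\mathbf C=\mathbf S^\top\mathbf S/B$ has unit diagonal. With high probability, its other entries have magnitude at most $1/t$.

Create a row for each $i,j\in[n]$ and $y\in z_0\mathbb Z\cap[-1,1]$. Its entry in column $j'$ is
$$
u_0+\big(\mathbf Z_{ij'}\mathbf C_{jj'}-y\,\mathbb I(j'=j)\big)\,tv.
$$
Since $\mathbf Z_{ij'}\mathbf C_{jj'}=B^{-1}\sum_b\mathbf S_{bj}\mathbf Z_{ij'}\mathbf S_{bj'}$, all these rows share $B$ copies of the circuit for $\mathbf Z$. The total size is $\mathcal O(B(s+n^2))$.

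The row sum is $h((\mathbf Z_{ij}-y)tv)$ plus a term in $[0,c_1\Delta/4]$. It is always $\lesssim\Delta$. It is at most $c_1\Delta/2$ for the $y$ nearest to $\mathbf Z_{ij}$, and at least $c_1\Delta$ when $|\mathbf Z_{ij}-y|\ge1/2$. Apply Lemma A.4 with a small constant $\varepsilon$, and for each $(i,j)$ return the $y$ with the smallest estimate. This is a reader.

With $D=2$, the instance has size $\widetilde{\mathcal O}(s^{1+1/p})$. The excluded running time would give reader cost $\widetilde{\mathcal O}(s^{3/2-\delta}+s^{1+1/p})$. This is polynomially below $sn\asymp s^{3/2}$, so Lemma 3.3 applies. ∎

**Proposition A.7 (The exponent two).** *Under Hypothesis C, for every $\delta>0$ and suitable $k,c$, no algorithm runs in time $E^{1+o(1)}\varepsilon^{-2+\delta}$.*

*Proof.* Assume $\delta\le1$. Choose rational $a,v$ such that $\varphi(y)=g(a+yv)$ is nonconstant, and put $\psi(y)=\varphi(y+1)-\varphi(y)$.

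If $\psi$ were constant, nonnegativity of $\varphi$ would force $\psi=0$. Then $\varphi$ would be periodic, hence constant by (S3). So $\psi$ is a nonconstant continuous semialgebraic function. Such a function is piecewise $C^1$, and is therefore bi-Lipschitz on some interval $[y_0-\rho,y_0+\rho]$.

Let $\mathbf H$ be the $n\times n$ Walsh–Hadamard matrix. Create rows $(i,b,\pm)$, for $i,b\in[n]$, whose entry in column $j$ is
$$
a+\Big(y_0+\rho\mathbf Z_{ij}+\frac{1\pm\mathbf H_{bj}}2\Big)v.
$$
With $D=3$ the size is $\mathcal O(s)$, and all row sums are $\mathcal O(n)$. The two row sums for $(i,b)$ differ by $\sum_j\mathbf H_{bj}\psi(y_0+\rho\mathbf Z_{ij})$. Lemma A.4 gives these differences to within $\mathcal O(\varepsilon n)$.

Invert $\mathbf H$, using that $\mathbf H/\sqrt n$ is orthogonal. Clip the results to the range of $\psi$ on the interval, and invert $\psi$. We obtain an explicit matrix $\widetilde{\mathbf Z}$ such that every row of $\mathbf R=\mathbf Z-\widetilde{\mathbf Z}$ has Euclidean norm $\mathcal O(\varepsilon n)$.

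To correct the remaining errors, draw a fresh $B\times n$ sign matrix $\mathbf S$ and compute $\mathbf R\mathbf S^\top\mathbf S/B$ from the circuit. This costs $\widetilde{\mathcal O}(Bs)$. Condition on column $j$ of $\mathbf S$ and apply Hoeffding's inequality. With high probability, entry $(i,j)$ differs from $\mathbf R_{ij}$ by $\mathcal O(\varepsilon n\sqrt{(\log s)/B})$. So $B=\Theta(\varepsilon^2n^2\log s)$ yields a reader.

Take $\varepsilon=n^{-1/2-\delta/8}$. Both $\varepsilon^{-2+\delta}$ and $\varepsilon^2n^2$ are at most $n^{1-\delta/4}$. The reader would cost $s^{1+o(1)}n^{1-\delta/4}$, and Lemma 3.3 applies. ∎

**Proposition A.8 (Larger exponents).** *Theorem 3.1(2) holds when $2<\gamma(g)<\infty$.*

*Proof.* Assume $\delta\le1$. By Lemma A.3(b), we can select $u,v$ with $h(u)>0$ and $h(v)\le h(u)/n$ such that $\varphi(y):=h(u+yv)$ satisfies
$$
|\varphi(1)-\varphi(0)|\gtrsim n^{-1/\gamma}h(u).\tag{7}
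$$
Let $\varepsilon=c_2n^{-1/\gamma}$ for a small constant $c_2$, and put $\eta=\varepsilon h(u)$. Choose a grid $Y\subset[-1,2P+3]$ so fine that, on $[-3,2P+5]$, $\varphi$ changes by at most $\eta$ over distances up to its spacing. By (S4), $|Y|=n^{\mathcal O(1)}$ suffices, with an exponent depending only on $g$.

Create rows $(i)$ and $(i,j,y)$, for $i,j\in[n]$ and $y\in Y$. Their respective entries in column $j'$ are
$$
u_0+\mathbf Z_{ij'}v\qquad\text{and}\qquad u_0+\mathbf Z_{ij'}v+\mathbb I(j'=j)(u+yv).
$$
By (3), all row sums are $\lesssim h(u)$. The sum for $(i,j,y)$ minus the sum for $(i)$ equals $\varphi(y+\mathbf Z_{ij})-h(\mathbf Z_{ij}v)$. The last term is $\lesssim h(u)/n\le\eta$. Hence Lemma A.4 gives $\varphi(y+\mathbf Z_{ij})$ to within $\mathcal O(\eta)$ for every $y\in Y$.

Return the $z\in Y\cap[-1,1]$ whose profile $(\varphi(y+z))_{y\in Y}$ best fits these estimates in maximum norm. The grid point nearest $\mathbf Z_{ij}$ fits to within $\mathcal O(\eta)$, so $z$ does too. Writing $e=|z-\mathbf Z_{ij}|\le2$, we get
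$$
|\varphi(y+e)-\varphi(y)|=\mathcal O(\eta)\qquad\text{for all }y\in[0,2P+2].\tag{8}
$$

Suppose $e\ge1/2$. By (S3), $\varphi$ is monotone on some $[re,(r+1)e]$ with integer $0\le r\le P$. By (8), it varies by $\mathcal O(\eta)$ there. Each of $0$ and $1$ can be moved into this interval by at most $P+2$ steps of length $e$, staying in $[0,2P+2]$. Thus $|\varphi(1)-\varphi(0)|=\mathcal O(\eta)$, which contradicts (7) for small $c_2$.

We therefore have a reader. For a large $D$ depending only on $g$, the instance size and decoding time are $\mathcal O(s)$. The excluded running time would give reader cost $s^{1+o(1)}n^{1-\delta/\gamma}$, and Lemma 3.3 applies. ∎

### A.5 Proof of Theorem 3.1

*Part 1.* Add $1$ to every value coordinate, so that values lie in $[0,2]$. The numerators and denominator of (2) are now nonnegative combinations of $m(d+1)$ products $\mathbf Mx$ with $x\ge0$. Estimate each by Theorem 3.2 with relative error $\varepsilon/8$. The ratios then have error at most $4\varepsilon/7$, and we subtract $1$ again.

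Each product with $\mathbf U$ costs $\widetilde{\mathcal O}(E)$ by Horner's rule. By (S5), each evaluation of $h$ costs $\widetilde{\mathcal O}(1)$ at a relative error small enough to leave the estimates of App. A.1 unchanged up to constants.

*Part 2.* Use Proposition A.7 if $\gamma=2$ and Proposition A.8 otherwise.

*Part 3.* If $g$ is not stable, use Proposition A.5. If it is stable, Lemma A.3 gives a centre, (3) and (R2). Since $\gamma(g)=\infty$, (R1) must fail, so $p>2$. Proposition A.6 completes the proof, because $3p/(2p+2)>1$. ∎

## B Extended discussion on related work

1. **Efficient masks.** Reid et al. (2024) bound the additive error of individual entries of a power-series mask. Tree-field integrators handle functions of tree distance (Choromanski et al., 2024; Roy et al., 2026). Cohen (1997) and Cohen and Kaplan (2007) approximate distance-decayed sums on general graphs. These works give algorithms for particular families, without a classification of links.

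2. **Streaming algorithms.** Theorem 3.2 adapts established tools to vector-valued entries: CountSketch (Charikar et al., 2002), subsampling (Indyk and Woodruff, 2005) and the recursive estimator of Braverman and Ostrovsky (2013). Sketching the rows of a matrix product is also standard; see Woodruff and Zhang (2018).

3. **Streaming lower bounds.** The closest classifications are the zero-one laws of Braverman and Ostrovsky (2010) and Braverman et al. (2016), for functions of one integer variable. Our conditions are analogues of theirs. The threshold $p=2$ and the rate $\varepsilon^{-2}$ are classical for *space* (Bar-Yossef et al., 2004; Woodruff, 2004). The new point here is that, conditionally, they also govern *time* on explicitly given graphs, together with an exact exponent for each affordable link.

4. **Fine-grained linear algebra.** Musco et al. (2018) reduce triangle detection to accurate estimation of spectral sums. Alman et al. (2020) give algorithms and conditional hardness for kernels of Euclidean distance. Sarlós et al. (2023) prove hardness for entrywise transforms of low-rank products. We know of no earlier tight accuracy exponent for entrywise functions of sparse matrix polynomials.

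5. **Reconstruction.** The first step of Proposition A.7 is the Hadamard form (Dwork and Yekhanin, 2008) of the attack of Dinur and Nissim (2003). Lemma 3.3 uses classical iterative refinement as a hardness reduction. It relies on subtraction, which is one reason our lower bounds need signed coefficients.
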